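# Bayesian Neural Networks for Variable Selection under Dependent Covariates: A Sharp Smoothness Threshold for the Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian neural networks can select variables without a specified functional form. Their selection theory, however, assumes an identifiability condition that is close to the desired conclusion, and it concerns the inputs of an approximating network rather than those of the regression function. We remove both limitations for one-hidden-layer tanh networks, using a prior whose price per connection grows geometrically with the number of inputs. The covariates are bounded, the noise is sub-Gaussian, and a fixed but unknown number $s$ of the $P$ covariates are relevant, with $\log P$ as large as $n$ up to logarithmic factors. Suppose that the conditional densities of the irrelevant covariates given the relevant ones are bounded below and have Hölder smoothness $\beta$ in the conditioning variables. If $\beta\ge s/2$, the posterior uses at most $s$ inputs, uniformly over all measurable regression functions with a given bound. It recovers the relevant set once every signal dominates the contraction rate, which is adaptively near-minimax. If $\beta<s/2$, this prior and a broad class of other sparse priors are inconsistent, even for a fixed infinitely differentiable regression function. We also show that a constant price per connection can fail under an analytic design, along a sequence of regression functions with strong signals.

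**Keywords:** Dependent Covariates; Median Probability Model; Nonlinear Variable Selection; Posterior Consistency; Ridgelets

## 1 Introduction

In biomarker studies, a response depends in an unknown way on a few of many covariates, and the covariates depend on each other. Liang, Li and Zhou (2018) approached this problem with a sparse Bayesian neural network (BNN), selecting the inputs whose marginal posterior inclusion probability is large. Their simulations suggest that this finds the relevant variables even if the covariates are correlated and the regression function is not a network.

Their selection theory does not cover that situation. It postulates a true network, and it assumes that sampled networks whose densities are close to the truth also have nearly the true structure. Sun, Song and Liang (2022) retain this identifiability condition for deep networks. They pose as an open problem the assumptions under which the relevant variables of the regression function itself are recovered.

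The difficulty is that a finite network leaves a residual. An irrelevant covariate that depends on the relevant ones may predict this residual, and it may do so with fewer connections than the relevant covariates need. The resulting gain in log-likelihood is systematic, so a multiplicity correction does not remove it.

In this paper, we let the prior price of every connection grow with the number of inputs in use. For a fixed number $s$ of relevant variables, and under conditions (A1) and (A2) below, we obtain three results.

1. If the design has smoothness $\beta\ge s/2$, selection is consistent whenever the signals dominate the posterior contraction rate. The regression function need only be bounded and measurable. The prior uses no knowledge of it, of $s$, or of the design.
2. If $\beta<s/2$, consistency fails for some fixed design and some fixed infinitely differentiable regression function. This holds for all sparse priors satisfying two general conditions, including ours.
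3. A constant price per connection, even when supplemented by a fee per input, can fail under an analytic design for regression functions that vary with $n$.

For our prior, therefore, consistency is decided by the smoothness of the design and not by that of the regression function.

Section 2 reviews related work. Section 3 defines the prior and states the positive results, and Section 4 states the negative ones. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Variable Selection with Nonparametric Priors

For linear models, Castillo, Schmidt-Hieber and van der Vaart (2015) show that sparse posteriors avoid strict supersets of the true model and, under a signal condition, recover it. For nonlinear systems, Comminges and Dalalyan (2012) determine when frequentist recovery is possible, and Yang and Tokdar (2015) give the minimax estimation rates. Posterior contraction does not exclude false inclusions, because a superset of the true variables can represent the truth.

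Existing Bayesian results exclude supersets by comparing how well the prior concentrates in models of different dimensions. Yang and Pati (2017) formulate a prior anti-concentration condition and apply it to Gaussian processes. Liu, Ročková and Wang (2021) treat forests, for Hölder functions and regular designs. Jiang and Tokdar (2021) prove consistency for an adaptive Gaussian process prior. They require independent Gaussian covariates, Sobolev smoothness above $s/2$, and a lower bound on the Fourier tail of the regression function. In their model an extra input multiplies the cost of a given resolution. Networks have no such automatic penalty, and our prior supplies a polylogarithmic one. Among frequentist results for networks, Dinh and Ho (2020) obtain selection consistency when the truth is a fixed analytic network.

Some restriction on the design is natural, since conditional independence cannot be tested without one (Shah and Peters, 2020). Model-X methods (Candès et al., 2018) allow an arbitrary regression function but take the covariate law as known. The exponent $s/2$ also arises in root-$n$ estimation of an expected conditional covariance, as the smoothness of one of the two regressions tends to zero (Robins et al., 2009). The posterior studied here never estimates the covariate law.

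## 3 Bayesian Neural Networks with Input-Dependent Prices

### 3.1 Model and Prior

Let $D^n=\{(X_i,Y_i)\}_{i\le n}$ be independent copies of $(X,Y)$, where $X\in[-1,1]^P$ and $P\ge2$. Put $\ell=\lceil\log n\rceil$ and $x_0=1$. We consider networks with shortcut connections and $n$ available hidden units,

$$f(x)=\sum_{i=0}^Pw_{io}x_i+\sum_{j=1}^nw_{jo}\tanh\Big(\sum_{i=0}^Pw_{ij}x_i\Big).$$

The structure $\gamma$ is the set of connections present, and all other weights are zero. A hidden unit with an incoming connection must be connected to the output. The empty structure is allowed. Let $k=|\gamma|$, let $T\subset\{1,\dots,P\}$ be the set of inputs used, and let $t=|T|$.

With an integer scale parameter $L\ge\ell$, the prior is

$$\pi(\gamma,L)\propto e^{-J},\qquad J=L^{11(t+1)}(k+\log P),\qquad w_\gamma\mid\gamma,L\sim N(0,e^{2L}I_k).\tag{1}$$

We call $J$ the price of the network. The working likelihood is $e^{-Q(f)}$, where

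$$Q(f)=\mathrm{RSS}(f)/(2\sigma^2),\qquad \mathrm{RSS}(f)=\sum_i\{Y_i-f(X_i)\}^2,$$

and $\sigma>0$ is any fixed number.

Let $S$ be a set of $s\ge1$ covariates. Write $\|\cdot\|_\beta$ for the Hölder norm on $[-1,1]^s$. It controls the derivatives up to order $\lceil\beta\rceil-1$ and the Hölder seminorm of exponent $\beta-\lceil\beta\rceil+1$ of the highest ones. We use the following conditions, with constants $B,\kappa\ge1$.

**(A1)** $Y=\mu^*(X_S)+\eta$, where $\mu^*$ is measurable, $|\mu^*|\le B$, and $E(e^{\lambda\eta}\mid X)\le e^{B^2\lambda^2/2}$ for all $\lambda$. Moreover, $\ell^{11}\log P\le n$.

**(A2)** $X_S$ has a Lebesgue density bounded by $\kappa$. For each nonempty $U\subset S^c$, the law of $X_U$ given $X_S=x$ has a density $p_U(z\mid x)$ with respect to some probability measure $\nu_U$, and for all $z$ and $x$,

$$p_U(z\mid x)\ge\kappa^{-|U|},\qquad\|p_U(z\mid\cdot)\|_\beta\le\kappa^{|U|}.$$

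No smoothness in $z$ is required. Besides independence of $X_{S^c}$ and $X_S$, condition (A2) allows the following designs.

- *Latent factor designs.* The coordinates are independent given an arbitrary latent variable. Their conditional densities are uniformly bounded above and below, and those of the relevant coordinates have uniformly bounded Hölder norms. Take $\nu_U$ uniform.
- *Gaussian graphical designs.* $X$ is a centered normal vector conditioned to lie in the cube, and the rows of the precision matrix have bounded $\ell_1$ norms. Take $\nu_U$ to be the conditional law at $x=0$. Then (A2) holds for every $\beta$.

Unless stated otherwise, the constants $c$, $C$ and $n_0$ depend only on $(s,B,\kappa,\beta,\sigma)$. The distribution of the data may change with $n$.

### 3.2 Posterior Consistency

Let $d^2(f,g)=E\min\{(f(X)-g(X))^2,1\}$. The metric $d$ is equivalent to the Hellinger distance between the corresponding normal regression models. Define

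$$\epsilon_n^2=\inf\big[E\{f(X)-\mu^*(X_S)\}^2+J/n\big],$$

where the infimum runs over networks $(\gamma,L,w)$ with $T\subset S$ and $|w|_\infty\le e^L$.

**Theorem 1.** *Assume (A1). For $n\ge n_0$ and every $K>0$,*

$$E\,\pi\{d^2(f,\mu^*)>K\epsilon_n^2\mid D^n\}\le C/n+C/K.$$

This is an oracle inequality of a standard type (Barron and Cover, 1991). The next corollary evaluates the rate.

**Corollary 1.** *Assume (A1) and that the density of $X_S$ is bounded by $\kappa$.*

*(i) If $\mu^*$ is fixed and $\ell^{11(s+1)}\log P=o(n)$, then $\epsilon_n\to0$.*

*(ii) If $\|\mu^*\|_\alpha\le B$ for some $\alpha>0$, then*

$$\epsilon_n^2\le C_\alpha\,\ell^{11s+19}\big\{n^{-2\alpha/(2\alpha+s)}+(\log P)/n\big\}.$$

The rate in (ii) is minimax up to the logarithmic factor (Yang and Tokdar, 2015).

### 3.3 Consistency of Variable Selection

Let $q_j=\pi(j\in T\mid D^n)$. The median probability model is $\hat S=\{j:q_j>1/2\}$. We measure the weakest signal by

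$$\Delta^2=\min_{j\in S}E\,\mathrm{Var}\{\mu^*(X_S)\mid X_{S\setminus\{j\}}\}.$$

**Theorem 2.** *Assume (A1) and (A2) with $\beta\ge s/2$, and let $n\ge n_0$.*

*(i) (No overselection) Without any condition on $\Delta$,*

$$E\,\pi(|T|>s\mid D^n)\le3/n.$$

*(ii) (Exact recovery) If $\Delta>0$, then*

$$E\max_{j\le P}|q_j-1\{j\in S\}|\le E\,\pi(T\ne S\mid D^n)\le C\epsilon_n^2/\Delta^2 .$$

*In particular, $\Pr(\hat S\neq S)\le 2C\epsilon_n^2/\Delta^2$.*

**Remarks:**

1. Part (i) is uniform over all measurable $\mu^*$ bounded by $B$. It holds even when no affordable network approximates $\mu^*$.
2. By Corollary 1(i), $\hat S$ is consistent for every fixed bounded $\mu^*$ with $\Delta$ bounded away from zero, provided $\ell^{11(s+1)}\log P=o(n)$. For Hölder functions, $\Delta$ may tend to zero at nearly the minimax estimation rate.

The proof replaces each network having more than $s$ inputs by a network on $S$ with a better combination of fit and price. Taking the conditional expectation given $X_S$ improves the fit by the conditional variance. The conditional expectation is not a network, so we simulate it by a random network whose variance is at most half of that improvement. The part of the design density at frequency $R$ has squared size $R^{-2\beta}$, and it costs about $R^s$ units per hidden unit. We include it with probability about $R^{-s}$. The variance and the expected cost then both remain logarithmic when $\beta\ge s/2$.

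This construction combines Maurey's sampling argument (see Barron, 1993) with randomized multilevel simulation (Rhee and Glynn, 2015). The following lemma keeps it within one hidden layer.

**Lemma 1.** *Let $L\ge2$ and $1\le R\le e^L$. Let $\psi$ be a real $2\pi$-periodic trigonometric polynomial on $\mathbb R^s$, of degree at most $R$ in each variable, with $\sup|\psi|\le e^L$. Let $|w|_\infty,|b|\le e^L$. Then $\psi(x)\tanh(w\cdot x+b)$ is uniformly within $e^{-L}$ on $[-1,1]^s$ of a sum of at most $CR^sL^8$ tanh units whose weights are bounded by $e^{CL}$. Here $C$ depends only on $s$.*

The number of units is polylogarithmic in the steepness of the given unit. It is also polylogarithmic in the accuracy, which allows for cancellation between units.

## 4 Limits of Consistent Selection

In this section $P=s+1$, $S=\{1,\dots,s\}$, and $Z=X_{s+1}$ is irrelevant. We take $X_S$ uniform on the cube, $\eta\sim N(0,1)$ independent of $X$, and $\sigma=1$.

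### 4.1 Rough Designs

Consider any sequence of priors $\pi_n$ on parameters that index continuous functions $f(x,z)$. Suppose that for some $A\ge1$ the following hold.

**(P1)** For large $n$, the parameters for which $f$ does not depend on $z$ can be partitioned into sets $\mathcal B_0,\mathcal B_1,\dots$ with

$$\pi_n(\mathcal B_0)\le e^{-n},\qquad\sum_{j\ge1}\pi_n(\mathcal B_j)^{1/2}\le\exp(\log^An).$$

For $j\ge1$, any two functions in $\mathcal B_j$ differ by at most $n^{-2}$ in the supremum norm.

**(P2)** For every fixed one-hidden-layer tanh network $g(x)$ and all large $n$,

$$\inf_{|c|\le1}\pi_n(\|f-g-cz\|_\infty\le n^{-2})\ge\exp(-\log^An).$$

Condition (P1) expresses sparsity through the square-root summability used by Walker (2004). Condition (P2) excludes priors that avoid false inclusions by ignoring simple effects much larger than $n^{-1/2}$.

The prior (1) satisfies both conditions. So does the truncated Bernoulli prior of Liang, Li and Zhou (2018) in the following regime: the normal slab is fixed, the number of hidden units is at most $n$ and diverges, the size limit diverges at most polylogarithmically, and $n^{-O(1)}\le\lambda_n\le1/2$.

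**Theorem 3.** *Let $0<\beta<s/2$, and assume (P1) and (P2). There exist $\mu^*\in C^\infty([-1,1]^s)$ with $\Delta>0$ and a design satisfying (A2) with $\kappa=2$, neither depending on $n$, such that*

$$\limsup_{n\to\infty}E\,\pi_n(f\text{ depends on }z\mid D^n)=1.$$

Theorems 2 and 3 together locate the threshold.

**Corollary 2.** *Fix $s$ and $\beta>0$, and use the prior (1) with $\sigma=1$. The median probability model is consistent for every fixed distribution satisfying (A1), (A2) and $\Delta>0$ if and only if $\beta\ge s/2$.*

### 4.2 Constant Prices

A simpler modification of the usual prior would charge a single fee for each input:

$$\pi(\gamma)\propto\exp(-c_nk-\phi_nt),\qquad w_\gamma\sim N(0,n^2I_k).\tag{2}$$

For $\phi_n=0$, this is the Bernoulli connection prior with a wide normal slab.

**Theorem 4.** *Suppose that $c_n/\log n\to\infty$, $c_n\le n^{1/4}$ and $0\le\phi_n\le n^{1/4}$. There exist a fixed $s$, a fixed design whose conditional density is positive and analytic in $x$, and uniformly bounded regression functions $\mu_n^*$ with $\Delta^2\to1/3$, with the following property. Under (2), $q_{s+1}\to1$ in probability. Under (1), $\pi(T=S\mid D^n)\to1$ in probability.*

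## 5 Discussion

Under (A1) and (A2) with $\beta\ge s/2$, one hidden layer suffices to recover the relevant variables of an arbitrary bounded regression function with detectable signals. This answers the question of Sun, Song and Liang (2022) for shallow networks with the prior (1). A condition on the covariate law takes the place of the identifiability assumption.

The results have several limitations. The number $s$ is fixed, and the likelihood is the normal working likelihood. The logarithmic powers in (1) are large and have not been optimized, so (1) is not a recommendation for moderate samples. We make no claim about the cost of posterior sampling. The signal condition involves the estimation rate, which can exceed the optimal testing rate. Finally, the threshold $s/2$ is sharp for priors satisfying (P1) and (P2), and we do not claim that it limits all procedures.

## Appendix: Proofs

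Throughout, $n$ is large. Notation introduced within a subsection is local to it, except for that of Section A.1.

### A.1 Preliminaries and Proof of Theorem 1

There are at most $P^t\{4n(t+1)\}^k$ structures with $k$ connections and $t$ inputs. The logarithm of this number is at most $J/8$, so

$$\sum_{\gamma,L}e^{-J/4}\le1/n.\tag{3}$$

We work on the event $\max_i|Y_i|\le\ell$, which has probability at least $1-n^{-2}$.

*Rounding.* Call a network regular if $k\le n$ and $|w|_\infty\le e^{2L}$. Changing each of its weights by at most $e^{-10L}$ changes $f$ uniformly by at most $2e^{-7L}$, and changes $Q(f)$ by at most 1. A *grid network* is a regular network with weights in $e^{-10L}\mathbb Z$. For given $(k,t,L)$ there are at most $P^te^{16Lk}$ grid networks. Hence

$$\zeta=20L(k+1)+2t\log P\quad\text{satisfies}\quad\sum_{\text{grid}}e^{-\zeta}\le n^{-2},\qquad\zeta\le CJ/L^{10}.\tag{4}$$

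*The evidence.* Let $\mathcal E=\sum_{\gamma,L}e^{-J}\int e^{-Q(f)}\,dN(0,e^{2L}I_k)$. If $|w|_\infty\le e^L$, the box of half-width $e^{-10L}$ around $w$ has slab probability at least $e^{-12Lk}$. Thus

$$-\log\mathcal E\le Q(f)+2J\qquad\text{whenever }k\le n\text{ and }|w|_\infty\le e^L.\tag{5}$$

The empty network gives $-\log\mathcal E\le Cn\ell^2$.

Call a network *competitive* if $|w|_\infty\le e^{2L}$ and $Q(f)+3J/4<-\log\mathcal E$. A competitive network has $J\le Cn\ell^2$ and is therefore regular. Moreover,

$$\pi(\text{not competitive}\mid D^n)\le2/n.\tag{6}$$

Indeed, networks violating the second requirement have posterior mass at most $1/n$ by (3). Each weight exceeds $e^{2L}$ in absolute value with prior probability at most $2e^{-n^2/2}$. So networks violating the first requirement have posterior mass at most $e^{-n^2/2}/\mathcal E\le1/n$.

*Proof of Theorem 1.* Put $\delta=f-\mu^*$. By (A1),

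$$E\exp\{-(\delta^2-2\eta\delta)/(4B^2)\}\le E\exp\{-\delta^2/(8B^2)\}\le\exp\{-c\,d^2(f,\mu^*)\}.$$

By Markov's inequality and (4), with probability at least $1-n^{-2}$ every grid network satisfies

$$Q(f)-Q(\mu^*)\ge c\,n\,d^2(f,\mu^*)-C\zeta.\tag{7}$$

Let $f^\dagger$, with price $J^\dagger$, attain the infimum defining $\epsilon_n^2$ up to a factor 2. Comparison with the empty network gives $J^\dagger\le Cn$, so (5) applies to $f^\dagger$. Set $V=\{Q(f^\dagger)-Q(\mu^*)\}_++2J^\dagger$. Since $n\epsilon_n^2\ge1$, we have $EV\le Cn\epsilon_n^2$.

Round a competitive network to the grid and use (4), (5) and (7). This gives $n\,d^2(f,\mu^*)\le CV$ for every competitive network. The theorem follows from (6) and Markov's inequality for $V$. ∎

### A.2 Proofs of Lemma 1 and Corollary 1

**Claim.** Let $D\ge1$ and $R\le e^L$. Let $\psi(x)=\sum_\omega c_\omega e^{i\omega\cdot x}$ be a real finite sum with $\omega\in\mathbb R^D$, $|\omega|\le R$ and $\sum|c_\omega|\le e^L$. Let $\tau(x_1)=\tanh\{W(x_1-x^\circ)\}$, with $0<W\le e^L$ and $x^\circ\in\mathbb R$. Then $\psi\tau$ is within $e^{-L}$ on $[-1,1]^D$ of a sum of $CL^4(R+L^2)^D$ tanh units with weights bounded by $e^{CL}$.

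The claim implies Lemma 1 as follows. After a negligible perturbation, $w\ne0$. Rotate $w$ to the first axis, rescale, and replace $(R,L)$ by $(CR,CL)$. If $R\ge L^2$, take $D=s$, which gives $CL^4R^s$ units. If $R<L^2$, treat the real parts of the at most $(2R+1)^s$ terms of $\psi$ separately. Each product depends on at most two orthogonal coordinates, so it needs $CL^8$ units.

We prove the claim with a discrete ridgelet expansion, in the spirit of Candès (1999), in which directions are indexed by slopes.

*Step 1: windows.* Write $\hat g(\xi)=\int g(v)e^{-i\xi v}dv$. Our cutoffs are compactly supported and of Gevrey class 2, meaning that $|g^{(p)}|\le C^{p+1}(p!)^2$ for all $p$. The Fourier transform of such a function is bounded by $Ce^{-c|v|^{1/2}}$ on the strip $|\mathrm{Im}\,v|\le1$. The class is preserved, with uniform constants, under multiplication by functions that are uniformly bounded and analytic on a fixed complex neighborhood of the support.

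Write $x=(x_1,y)$, and choose the following functions.

- An even cutoff $a_0$ with values in $[0,1]$, equal to 1 on $[-1/2,1/2]$ and supported in $[-1,1]$. Then $a(\xi)=a_0(\xi)-a_0(2\xi)$ is supported in $\Omega=\{1/4\le|\xi|\le1\}$.
- The function $\rho$ with $\hat\rho(\xi)=(|\xi|/2\pi)^{D-1}a(\xi)$.
- A function $\varphi$ whose transform is an even cutoff, equal to 1 on $\{1/10\le|\xi|\le3/2\}$ and supported in $\{1/16\le|\xi|\le2\}$.
- A product cutoff $\chi(y)$, equal to 1 on $[-1,1]^{D-1}$ and supported in $[-2,2]^{D-1}$.
- $\varpi(x_1)=\varpi_0(e^{-3L}x_1)$, where $\varpi_0$ is a real Schwartz function with spectrum in $[-1,1]$ and $|\varpi_0|\le\varpi_0(0)=1$.

The Schwartz function $G=\varpi\chi\psi\tau$ is within $e^{-2L}$ of $\psi\tau$ on the cube. Below, "negligible" means that the total error on the cube is at most $e^{-2L}$ when the constants are large enough.

*Step 2: expansion.* Let $\tilde G(\xi,y)$ be the transform of $G$ in $x_1$. For $\alpha=2^j$, define $G_j$ by multiplying $\tilde G$ by $a(\xi/\alpha)$. Since $|\tilde G|\le e^{CL}/(1+\xi^2)$, the difference $G-\sum_{|j|\le CL}G_j$ is negligible.

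For $\xi\in\Omega$, expand $\tilde G(\alpha\xi,\cdot)$ in a Fourier series of period $2\pi/|\xi|>4$. For $|y|_\infty\le2$,

$$\tilde G(\alpha\xi,y)=(|\xi|/2\pi)^{D-1}\sum_{m\in\mathbb Z^{D-1}}\hat G(\alpha\xi,\xi m)e^{i\xi m\cdot y}.$$

Hence $G_j(x)=\sum_m\Phi_{jm}(\alpha x_1+m\cdot y)$ on the cube, where

$$\Phi_{jm}(v)=\frac\alpha{2\pi}\int\hat\rho(\xi)\hat G(\alpha\xi,\xi m)e^{i\xi v}d\xi=\alpha\int G(x')\rho(v-\alpha x_1'-m\cdot y')\,dx'.\tag{8}$$

The spectrum of $\Phi_{jm}$ lies in $\Omega$, so Poisson summation gives

$$\Phi_{jm}(v)=\sum_{l\in\mathbb Z}\Phi_{jm}(l)\varphi(v-l).$$

*Step 3: counting.* The first form of (8) and the decay of $\hat\chi$ give

$$|\Phi_{jm}|\le e^{CL}\exp\{-c(|m|/4-R)_+^{1/2}\}.$$

Thus the terms with $|m|>C(R+L^2)$ are negligible. By the decay of $\varphi$, so are the remaining terms with $|l|>\alpha+|m|_1+CL^2$. If $\alpha\le8(R+1)$, this leaves $C(R+L^2)$ values of $l$.

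Now let $\alpha>8(R+1)$. The spectrum of $\varpi\psi$ in $x_1$ lies in $[-\alpha/8,\alpha/8]$. So (8) is unchanged if $\tau$ is replaced by $\tau_\alpha=\tau*\alpha\varphi(\alpha\,\cdot)$. Away from zero, the transform of $\tanh$ is $-i\pi/\sinh(\pi\xi/2)$. With $r=\alpha/W$, it follows that

$$\tau_\alpha(x^\circ+v)=\frac1{2i}\int\hat\varphi(\xi)\frac r{\sinh(\pi r\xi/2)}e^{i\alpha\xi v}d\xi.$$

For complex $\xi$, the fraction in the integrand is bounded by $2/(\pi|\mathrm{Re}\,\xi|)$, uniformly in $r$. Therefore $|\tau_\alpha(x^\circ+v)|\le Ce^{-c|\alpha v|^{1/2}}$. The second form of (8) now yields

$$|\Phi_{jm}(l)|\le Ce^L\exp\{-c(|l-\alpha x^\circ|-2|m|_1)_+^{1/2}\}.$$

Again only $C(R+L^2)$ values of $l$ need be kept. In total we keep $CL(R+L^2)^D$ terms $\Phi_{jm}(l)\varphi(\alpha x_1+m\cdot y-l)$, and all their parameters are bounded by $e^{CL}$.

*Step 4: conversion to tanh units.* We have $\varphi(v)=\int\vartheta(u)\tanh(v-u)\,du$, where $\hat\vartheta(\xi)=(i/\pi)\sinh(\pi\xi/2)\hat\varphi(\xi)$ and $\vartheta$ is real. On $|\mathrm{Im}\,u|\le1$ the integrand is analytic and bounded by $Ce^{-c|u|^{1/2}}$, uniformly in real $v$. For such an integrand, the trapezoidal rule with step $h\le1$ has error at most $Ce^{-2\pi/h}$ (Trefethen and Weideman, 2014, Theorem 5.1).

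Take $h=1/(CL)$ and discard the nodes with $|u|>CL^2$. Each retained term becomes a sum of $CL^3$ tanh units, with negligible total error. This proves the claim. ∎

*Proof of Corollary 1.* Lemma 1, applied with the constant unit $\tanh(1)$, converts trigonometric polynomials into networks. For (i), approximate $\mu^*$ in $L^2$ by a fixed network. With $L=\ell$, its price is $o(n)$. For (ii), extend $\mu^*$ to a periodic Hölder function. Jackson's theorem gives a polynomial of degree $R$ with uniform error $C_\alpha R^{-\alpha}$. Take $R=\lceil n^{1/(2\alpha+s)}\rceil$ and $L$ of order $\ell$. ∎

### A.3 Proof of Theorem 2

**Lemma 2.** *Under the assumptions of Theorem 2, the following holds with probability at least $1-Cn^{-2}$. For every grid network $f$ with $t>s$ and $J\le n^2$, there is a network $f'$ with inputs in $S$, scale $L'$, weights bounded by $e^{L'}$ and price $J'$, such that*

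$$Q(f')+2J'\le Q(f)+J/2.$$

*Here no limit is imposed on the number of hidden units of $f'$.*

*Proof.* Assume that $1\in S$. With probability at least $1-Cn^{-2}$, the values $X_{i1}$ are pairwise at least $n^{-4}$ apart and $\max_i|Y_i|\le\ell$.

Fix $f$ and put $U=T\setminus S$, which is nonempty. Write $f=f(x,z)$ with $x=x_S$ and $z=x_U$. Abbreviate $x_i=X_{i,S}$, $p=p_U$ and $\nu=\nu_U$. Since $t\le(s+1)(t-s)$,

$$t\kappa^{4t}L^{11(s+1)+10}(k+\log P)\le(C/L)^{t-s}J\le CJ/L.\tag{9}$$

Set $M^2=C_2\kappa^{4t}L^{11(s+1)+1}$, where $C_2\ge1$ is chosen in Step 4. For large $n$, (9) and $J\le n^2$ give $\max(4\ell,B,\kappa^t)\le M\le e^L$. The constants in Steps 2 and 3 depend on $M$ only through these bounds.

*Step 1: the loss from using $z$.* Define

$$F=f\,1\{|f|\le M\},\qquad\bar F(x)=E(F\mid X_S=x),$$

$$v(x)=\mathrm{Var}(F\mid X_S=x),\qquad b(x)=\Pr(|f|>M\mid X_S=x).$$

Let $N=\#\{i:|f(X_i)|>M\}$. Since $|Y_i|\le M/4$,

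$$\mathrm{RSS}(f)\ge\mathrm{RSS}(F)+NM^2/2.$$

Also, $E(e^{-1\{|f|>M\}}\mid X_S)\le e^{-b/2}$. Hence $N\ge\frac12\sum_ib(x_i)-\zeta$, except with probability $e^{-\zeta}$.

Next let $\xi=F-\bar F$ and $\lambda=1/(102M^2)$, and put

$$\Gamma=(Y-F)^2-(Y-\bar F)^2=\xi^2-2\xi(\eta+\mu^*-\bar F).$$

By (A1), $E(e^{-\lambda\Gamma}\mid X)\le e^H$, where $H=-\lambda\xi^2+2\lambda\xi(\mu^*-\bar F)+2\lambda^2B^2\xi^2$. We have $|H|\le7\lambda M|\xi|\le1$ and $E(\xi\mid X_S)=0$. The inequality $e^H\le1+H+H^2$ therefore gives

$$E(e^{-\lambda\Gamma}\mid X_S)\le1-\lambda v+51\lambda^2M^2v\le e^{-\lambda v/2}.$$

So $\sum_i\Gamma_i\ge\frac12\sum_iv(x_i)-102M^2\zeta$, except with probability $e^{-\zeta}$. By (4), with probability at least $1-Cn^{-2}$, all the networks under consideration satisfy

$$\mathrm{RSS}(f)\ge\mathrm{RSS}(\bar F)+\frac12\sum_iv(x_i)+\frac{M^2}4\sum_ib(x_i)-103M^2\zeta.\tag{10}$$

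From now on the data are fixed.

*Step 2: simulation of $\bar F$.* Extend $p(z\mid\cdot)$ to a periodic function by a bounded linear extension operator, and take differences of its dyadic de la Vallée Poussin means. By Jackson's theorem and $\beta\ge s/2$, on the cube

$$p(z\mid x)=\sum_{r\ge0}g_r(z,x),\qquad\sup_{x\in\mathbb R^s}|g_r(z,x)|\le C\kappa^t2^{-rs/2},$$

where $g_r(z,\cdot)$ is a trigonometric polynomial of degree at most $2^r$.

Independently draw $z_0,\dots,z_m$ from $\nu$, and draw $r_1,\dots,r_m$ from the probabilities $\varrho_r\propto2^{-rs}$ on $\{0,\dots,20L\}$. Let $E'$ denote expectation over these draws. Put $\psi_j=g_{r_j}(z_j,\cdot)/\varrho_{r_j}$ and

$$\tilde F(x)=F(x,z_0)+\frac1m\sum_{j=1}^m\psi_j(x)\{F(x,z_j)-F(x,z_0)\}.\tag{11}$$

Condition on $z_0$. Because $\int p\,d\nu=1$, the mean of $\tilde F(x)$ differs from $\bar F(x)$ only through the levels $r>20L$. The difference is at most $CM\kappa^t2^{-10L}\le e^{-4L}$. The conditional variance is at most

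$$\frac{CL\kappa^{2t}}m\int\{F(x,z)-F(x,z_0)\}^2\nu(dz).$$

Averaged over $z_0$, the integral equals $2\mathrm{Var}_\nu F(x,\cdot)$. This is at most $2\kappa^tv(x)$, since $p\ge\kappa^{-t}$. Taking $m=\lceil CL\kappa^{3t}\rceil$, we obtain

$$E'\,\mathrm{RSS}(\tilde F)\le\mathrm{RSS}(\bar F)+\frac12\sum_iv(x_i)+1.\tag{12}$$

*Step 3: realization by a network.* Define $\tilde f$ by (11) with $f$ in place of $F$. Then $\tilde f(x_i)=\tilde F(x_i)$ unless $i$ belongs to

$$I=\{i:|f(x_i,z_j)|>M\text{ for some }0\le j\le m\},\qquad E'|I|\le(m+1)\kappa^t\sum_ib(x_i).$$

Fixing $z$ changes only the biases of $f$. So $f(\cdot,z_0)$ is a network on $S$ with at most $k$ connections. The shortcuts from $S$ cancel in $f(\cdot,z_j)-f(\cdot,z_0)$, which is thus a sum of at most $2k+1$ tanh units, counting a constant as one unit. Their weights, and the degree and supremum of $\psi_j$, are all at most $e^{CL}$.

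Apply Lemma 1 to each product, with a large multiple of $L$ in place of $L$. For any fixed $C'$, this approximates $\tilde f$ within $e^{-C'L}$ using $CkL^8\sum_j2^{r_js}$ connections.

For each $i\in I$, we then add $\tilde F(x_i)-\tilde f(x_i)$ times the following function of the first covariate $u$:

$$\tfrac12\tanh\{e^{5L}(u-X_{i1}+n^{-4}/2)\}-\tfrac12\tanh\{e^{5L}(u-X_{i1}-n^{-4}/2)\}.$$

It uses six connections. At the data points it equals the indicator of the $i$th point up to an error $2\exp(-e^L)$. Both $\tilde F$ and $\tilde f$ are bounded by $e^{CL}$. For large $C'$, the resulting network $f'$ therefore satisfies

$$\mathrm{RSS}(f')\le\mathrm{RSS}(\tilde F)+1.$$

Its weights are bounded by $e^{L'}$, where $L'=C_1L$ for an integer constant $C_1$. It has at most $k'=CkL^8\sum_j2^{r_js}+6|I|$ connections.

*Step 4: the price.* Since $E'2^{r_js}\le21L$,

$$E'k'\le C\kappa^{3t}L^{10}k+C\kappa^{4t}L\sum_ib(x_i).$$

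We have $J'\le J''=(C_1L)^{11(s+1)}(k'+\log P)$. For a sufficiently large $C_2$,

$$4\sigma^2E'J''\le C\kappa^{3t}L^{11(s+1)+10}(k+\log P)+\frac{M^2}4\sum_ib(x_i).$$

By (9), both the first term on the right and $M^2\zeta$ are at most $CJ/L$. Together with (10) and (12), this gives

$$E'\{\mathrm{RSS}(\tilde F)+1+4\sigma^2J''\}\le\mathrm{RSS}(f)+CJ/L\le\mathrm{RSS}(f)+\sigma^2J.$$

Some realization of the draws satisfies this bound. Dividing by $2\sigma^2$ proves the lemma. ∎

*Proof of Theorem 2.* (i) Suppose that a competitive network $f$ has $t>s$. Round it to the grid and apply Lemma 2 to obtain

$$Q(f')+2J'\le Q(f)+1+J/2<-\log\mathcal E\le Cn\ell^2.$$

Then $f'$ has at most $n$ connections, so it belongs to the model. The strict inequality now contradicts (5). Hence, with probability at least $1-Cn^{-2}$, no competitive network has $t>s$. Part (i) follows from (6).

(ii) If $t\le s$ and $T\ne S$, then $T$ omits some $j\in S$. Let $g$ be $f$ clipped to $[-B,B]$, and let $U=T\setminus S$. By (A2),

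$$4B^2d^2(f,\mu^*)\ge E(g-\mu^*)^2\ge\kappa^{-s}\int E\{g(X_S,z)-\mu^*(X_S)\}^2\nu_U(dz)\ge\kappa^{-s}\Delta^2,$$

where the integration is omitted if $U$ is empty. Apply part (i) and Theorem 1 with $K\epsilon_n^2=\Delta^2/(8B^2\kappa^s)$. The terms of order $1/n$ are absorbed, because $n\epsilon_n^2\ge1$ and $\Delta\le B$. ∎

### A.4 Proof of Theorem 3

We use a category argument in the manner of Freedman (1965), with random-sign perturbations as in Robins et al. (2009).

Let $\mathcal H=\{h:\|h\|_\beta\le1/2\}$. Given $X_S=x$, let $Z$ have density $1+zh(x)$ with respect to the uniform law on $[-1,1]$. Then (A2) holds with $\kappa=2$, and $E(Z\mid X_S)=h(X_S)/3$.

The space $C^\infty\times\mathcal H$ is completely metrizable. For each $n$, the map

$$\Psi_n(\mu,h)=E_{\mu,h}\,\pi_n(f\text{ depends on }z\mid D^n)$$

is continuous, since the law of the data is continuous in total variation. So the sets $O_N=\bigcup_{n\ge N}\{\Psi_n>1-1/N\}$ are open. The set $\{\Delta>0\}$ is open and dense. By Baire's theorem, it suffices to show that each $O_N$ is dense.

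Tanh networks are dense in $C^p([-1,1]^s)$ for every $p$ (Hornik, 1991). Fix a network $g$ and a function $h_0$ with $\|h_0\|_\beta<1/2$. We construct $(\mu_n,h_n)\to(g,h_0)$ with $\Psi_n(\mu_n,h_n)\to1$.

Let $R=\lceil\exp(\sqrt{\log n})\rceil$, and divide the cube into $K=R^s$ equal cells. In each cell place a rescaled copy $\varphi_j$ of one nonzero smooth bump that is supported in the interior and bounded by 1. Put $u=\sum_j\omega_j\varphi_j$, with independent uniform signs $\omega_j$. The number $c_0=Eu^2(X_S)>0$ does not depend on $n$. Choose $\beta<\beta'<s/2$, and set

$$\mu_n=g+au,\qquad h_n=h_0+bu,\qquad a^2=K/(2n),\qquad b=R^{-\beta'}.$$

Since $\|u\|_p\le C_pR^p$ for every $p>0$, we have $(\mu_n,h_n)\to(g,h_0)$ uniformly in the signs. Probabilities below include the signs. Write $y_i=Y_i-g(X_i)$ and $\Lambda(f)=e^{Q(g)-Q(f)}$.

*Functions that do not use $z$.* With probability tending to one, each cell contains at most $2n/K$ observations. Condition on such values of $X_{i,S}$, and let $\delta_i=(f-g)(X_i)$. By independence of the signs and the Cauchy–Schwarz inequality within cells,

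$$E\exp\Big(\frac12\sum_iy_i\delta_i\Big)\le\exp\Big[\frac{|\delta|^2}8+\frac{a^2}8\sum_j\Big\{\sum_i\varphi_j(X_i)\delta_i\Big\}^2\Big]\le e^{|\delta|^2/4}.$$

Thus $E\Lambda(f)^{1/2}\le1$. Choose a representative $f_j$ of each $\mathcal B_j$. By (P1) and Markov's inequality, with probability tending to one,

$$\sum_{j\ge1}\pi_n(\mathcal B_j)\Lambda(f_j)\le\Big[\sum_{j\ge1}\{\pi_n(\mathcal B_j)\Lambda(f_j)\}^{1/2}\Big]^2\le\exp(4\log^An).$$

Also $\sum_iy_i^2\le2n$ with probability tending to one, and then $\Lambda\le e^n$ everywhere. For $f\in\mathcal B_j$ with $j\ge1$, either $\mathrm{RSS}(f)>n^2$ or $\mathrm{RSS}(f_j)\le\mathrm{RSS}(f)+1$. Hence $\Lambda(f)\le2\Lambda(f_j)+e^{n-n^2/2}$. The integral of $\Lambda$ over all functions not using $z$ is therefore at most $\exp(5\log^An)$.

*A shortcut from $z$.* Given the signs,

$$E(y_iZ_i)=a\{bc_0+E(uh_0)\}/3.$$

As a function of the signs, $E(uh_0)=O_p(K^{-1/2})=o_p(b)$. Moreover, $na^2b^2=Kb^2/2\to\infty$. With $c_*=abc_0/4$, Chebyshev's inequality gives $\sum_iy_iZ_i\ge nc_*$ with probability tending to one. On this event,

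$$\log\Lambda(g+c_*z)\ge nc_*^2/2=c_0^2R^{s-2\beta'}/64,$$

which exceeds every power of $\log n$. A uniform perturbation of size $n^{-2}$ changes $\log\Lambda$ by at most 1. By (P2), the posterior probability of not using $z$ tends to zero.

The average of $\Psi_n(\mu_n,h_n)$ over the signs thus tends to one, and hence so does its value at suitably chosen signs. ∎

*Verification of (P1) and (P2).* For the prior (1), the normalizing constant lies between $\exp(-\ell^{11}\log P)$ and 1. Put the nonregular networks in $\mathcal B_0$. Their prior mass is at most $e^{-n}$, by (3) and the normal tail bound. Partition the other networks by rounding. Each $(\gamma,L)$ contributes at most $e^{13Lk}\le e^{J/4}$ cells, so (3) gives (P1). For (P2), a fixed network with one added shortcut has price $O(\ell^{11(s+2)})$ at $L=\ell$, and the box used in (5) has slab probability $e^{-O(\ell)}$.

For the truncated Bernoulli prior, put the networks with $|w|_\infty>n$ in $\mathcal B_0$. The others need at most $\exp\{(\log n)^{O(1)}\}$ cells, and the neighborhoods in (P2) have mass $n^{-O(1)}$.

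### A.5 Proof of Theorem 4

We choose large constants $s$, $b$ and $K$, in this order. In this proof, $c$ and $C$ do not depend on them. Put $y=(x_2,\dots,x_s)$ and $h(y)=\prod_{j=2}^s\tanh(Kx_j)$. Let $Z\in\{-1,1\}$ have conditional mean $h(y)$. Its conditional density $1+zh(y)$ is positive and analytic in $x$. The number $v=E(Z-h)^2=1-Eh^2$ tends to zero as $K\to\infty$.

Let $N=\lceil n^{1/3}\rceil$, $W=n/(bc_n)$ and $\mathcal G=(10/W)\mathbb Z\cap[-1/2,1/2]$. For a set $\mathcal A\subset\mathcal G$ of size $N$, define

$$u_{\mathcal A}(x_1)=\sum_{a\in\mathcal A}\mathrm{sech}^2\{W(x_1-a)\},\qquad\mu_n^*(x)=\sum_{j=1}^sx_j+h(y)u_{\mathcal A}(x_1).$$

Then $0\le u_{\mathcal A}\le2$ and $Eu_{\mathcal A}^2\le CN/W\to0$. It follows that $\Delta^2\to1/3$ and $\epsilon_n\to0$. Theorem 2 gives the assertion about (1).

*Choice of $\mathcal A$.* A greedy packing produces at least $C^{-N}(|\mathcal G|/N)^{N/2}\ge n^{N/6}$ sets with pairwise $|\mathcal A\setminus\mathcal A'|\ge N/2$. For any two of them, $|u_{\mathcal A}-u_{\mathcal A'}|>1/2$ on a set of length at least $N/(2W)$.

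Let $\mathcal U$ consist of the univariate networks with a constant term, at most $18N/(s-1)$ hidden units, and weights bounded by $n^4$. It has a uniform $1/20$-cover of size $n^{CN/(s-1)}$, which is less than $n^{N/6}$ for large $s$. Hence some $\mathcal A$ in the packing satisfies

$$\mathrm{Leb}\{x_1\in[-1,1]:|g(x_1)-u_{\mathcal A}(x_1)|>1/10\}\ge N/(4W)\quad\text{for all }g\in\mathcal U.\tag{13}$$

Otherwise two sets would be matched with the same element of the cover, and their functions would differ by at most $3/10$ outside a set of length less than $N/(2W)$. Fix $\mathcal A$ satisfying (13).

We now integrate $\Lambda(f)=e^{Q(\mu_n^*)-Q(f)}$ against the unnormalized prior (2).

*Networks without $z$.* The total unnormalized mass is at most 2. Networks with $k\ge9N$ or $|w|_\infty>n^2$ have mass at most $e^{-(9-o(1))Nc_n}$. Since $E\Lambda(f)=1$, they contribute $o_p(e^{-8Nc_n})$.

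In any other network without $z$, some input $j\in\{2,\dots,s\}$ has at most $9N/(s-1)$ connections. Let $f^o$ be the odd part of $f$ in $x_j$. The odd part of $\mu_n^*$ is $x_j+hu_{\mathcal A}$. For each $y$ with $|h(y)|\ge1/2$, the function $(f^o-x_j)/h(y)$ of $x_1$ belongs to $\mathcal U$. Such $y$ have probability at least $1/2$ once $v\le3/8$. By (13) and the symmetry of the uniform law,

$$n\,d^2(f,\mu_n^*)\ge c\,nN/W=c\,bNc_n.$$

Round with $L=\ell$ and apply (7), whose constants depend only on the noise. Here $\zeta=O(N\log n)=o(Nc_n)$. For large $b$, with probability tending to one, all these networks have $\Lambda(f)\le e^{-9Nc_n}$.

*A network with $z$.* The network

$$f=\sum_{j=1}^sx_j+n\sum_{a\in\mathcal A}\big[\tanh\{W(x_1-a)+z/n\}-\tanh\{W(x_1-a)\}\big]$$

has $7N+s$ connections and weights bounded by $n$. It satisfies $f-\mu_n^*=(z-h)u_{\mathcal A}+O(N/n)$. Thus $-\log\Lambda(f)$ has mean at most $CvbNc_n+1$ and variance $O(Nc_n)$. Choose $K$ so that $v\le3/8$ and $Cvb\le1/2$.

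The box of half-width $e^{-10\ell}$ around these weights has slab probability at least $n^{-CN}$, and $Q$ varies from $Q(f)$ by at most 1 on it. The fee $(s+1)\phi_n$ is $o(Nc_n)$. So this box contributes at least $e^{-8Nc_n}$ with probability tending to one. Therefore $q_{s+1}\to1$ in probability. ∎
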